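# Necessary and sufficient parameter conditions for weak convergence of a modified proximal point algorithm with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhang's modified proximal point algorithm, in which an inexact resolvent step is followed by a relaxed projection onto a half-space. In an infinite-dimensional Hilbert space, we determine all relaxation parameters and relative error tolerances that guarantee weak convergence to a solution for every solvable maximal monotone inclusion and every sequence of proximal parameters bounded away from zero. The conditions are sufficient in every Hilbert space. As a consequence, the classical condition $\sum\gamma_k(2-\gamma_k)=\infty$ does not guarantee weak convergence of the relaxed proximal point algorithm in infinite dimensions when the proximal parameters are only bounded below, even if all resolvents are exact.

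**Keywords:** Proximal point algorithm; Relative error; Over-relaxation; Maximal monotone; Weak convergence

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $M:\mathcal H\to2^{\mathcal H}$ is a maximal monotone mapping with resolvents $J_\lambda=(I+\lambda M)^{-1}$, $\lambda>0$. We are concerned with the variational inclusion

$$0\in M(x),\tag{1.1}$$

whose solution set $S$ is assumed to be nonempty. Rockafellar [11] proved that the iterates $x^{k+1}=J_{\lambda_k}(x^k+e^k)$ converge weakly to a point of $S$ if $\inf\lambda_k>0$ and $\sum\|e^k\|<\infty$.

In 1992, Eckstein and Bertsekas [5] obtained the same conclusion for the relaxed iteration

$$x^{k+1}=x^k+\gamma_k(J_{\lambda_k}x^k-x^k)+e^k,\qquad \sum_k\|e^k\|<\infty,\tag{1.2}$$

when $\inf\lambda_k>0$ and $0<\inf\gamma_k\le\sup\gamma_k<2$. For constant $\lambda_k$ and $\gamma_k\in(0,2)$, Groetsch's condition [7]

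$$\sum_k\gamma_k(2-\gamma_k)=\infty\tag{1.3}$$

is enough. Ouyang [10] used (1.3) with variable parameters satisfying $\sum|1-\lambda_{k+1}/\lambda_k|<\infty$. The recent stochastic theorem of Combettes and Madariaga [4, Theorem 4.1] still treats (1.3) with constant $\lambda_k$ and the Eckstein–Bertsekas hypotheses as separate cases.

A second line of work uses the relative criterion

$$y^k=J_{\lambda_k}(x^k+e^k),\qquad \|e^k\|\le\eta_k\|x^k-y^k\|.\tag{1.4}$$

In 1999, Solodov and Svaiter [12] allowed $\sup\eta_k<1$ by projecting $x^k$ onto a separating half-space. Han and He [8] in 2001, and Yang and He [13] in 2005, worked without that half-space under $\sum\eta_k^2<\infty$.

In 2012, Zhang [14] combined relaxation and half-space projection in Algorithm 2.1 below, which has two relaxation sequences $\{\beta_k\}$ and $\{\rho_k\}$. The main theorem of [14] gives weak convergence when

$$\sum_k\eta_k^2<\infty,\qquad 0<\inf\beta_k\le\sup\beta_k<1,\qquad 0<\inf\rho_k\le\sup\rho_k<2.\tag{1.5}$$

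In this paper we replace (1.5) by three conditions that are sufficient (Theorem 2.1) and, in infinite dimensions, necessary (Theorem 3.1). They cover all $\beta_k\in(0,1]$, $\rho_k\in[0,2)$ and $\eta_k\ge0$. Necessity refers to the guarantee considered in [14]: convergence for all $M$, all starting points, all $\{\lambda_k\}$ bounded away from zero, and all errors obeying (1.4). For a particular $M$ or $\{\lambda_k\}$, less may suffice. We also obtain the exact relaxation condition for (1.2), which turns out to be strictly stronger than (1.3) (Corollary 3.2).

We use the following standard facts; see [1].

* **(P1)** The mapping $2J_\lambda-I$ is nonexpansive and its fixed point set is $S$. Conversely, every nonexpansive $R:\mathcal H\to\mathcal H$ equals $2J_1-I$ for some maximal monotone $M$.
* **(P2)** If $u_n\in M(y_n)$, $y_n\rightharpoonup y$ and $u_n\to0$, then $y\in S$.
* **(P3)** The set $S$ is closed and convex, and $J_\lambda x\to P_Sx$ strongly as $\lambda\to\infty$. Here $P$ denotes the metric projection.
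* **(P4)** A nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$ (Kirszbraun–Valentine).
* **(P5)** If nonnegative sequences satisfy $r_{k+1}\le(1+s_k)r_k-t_k$ and $\sum s_k<\infty$, then $\{r_k\}$ converges and $\sum t_k<\infty$.

A *window* is a finite interval of nonnegative integers. For a sequence $\{c_k\}$ and a finite index set $W$, we write $c(W)=\sum_{k\in W}c_k$. We also write $t_+=\max\{t,0\}$.

## 2. Algorithm and convergence

Fix sequences $\beta_k\in(0,1]$, $\rho_k\in[0,2)$ and $\eta_k\ge0$.

**Algorithm 2.1** ([14]).

*Step 0.* Choose $x^0\in\mathcal H$ and $\{\lambda_k\}$ with $\inf\lambda_k>0$. Put $k=0$.

*Step 1.* Find $y^k$ and $e^k$ satisfying (1.4).

*Step 2.* With $K_k=\{z:\langle x^k-y^k+e^k,z-y^k\rangle\le0\}$, put

$$x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}\big(x^k-\rho_k(x^k-y^k)\big).$$

Increase $k$ by one and return to Step 1.

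Our conditions involve the numbers

$$\gamma_k=\beta_k\max\{1,\rho_k\},\qquad a_k=\gamma_k(2-\gamma_k),\qquad b_k=a_k(1-\eta_k^2)_+,$$

$$\varepsilon_k=\frac{\beta_k\rho_k\eta_k}{\sqrt{(1-\eta_k^2)_+}},\qquad \sigma_k=\min\Big\{1,\ \varepsilon_k,\ \frac{\varepsilon_k^2}{a_k}\Big\},$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. Note that $0<\gamma_k<2$ and $0\le b_k\le a_k\le1$.

**Theorem 2.1.** *Suppose that*

(i) $\sum_k\sigma_k<\infty$;

(ii) $\sum_k\gamma_k=\infty$;

(iii) *there is $C>0$ such that $\gamma(W)\le C\,(1+b(W))$ for every window $W$.*

*Then every sequence generated by Algorithm 2.1 converges weakly to a solution of (1.1).*

We first analyze one iteration. Put

$$d^k=x^k-y^k,\qquad v^k=d^k+e^k\in\lambda_kM(y^k),\qquad w^k=x^k-P_{K_k}x^k.$$

**Lemma 2.2.** *Let $x^*\in S$ and $g_k=\langle w^k,y^k-x^*\rangle$. Then*

$$g_k\ge0,\qquad (1-\eta_k^2)_+\|d^k\|^2\le\|w^k\|^2\le\|x^k-x^*\|^2.\tag{2.1}$$

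*If $\eta_k<1$, then $\|d^k-w^k\|\le\eta_k\|d^k\|$. If $\varepsilon_k<\infty$, then*

$$x^{k+1}=x^k-\gamma_kw^k-h^k,\qquad h^k:=\beta_k\rho_k(d^k-w^k),\qquad\|h^k\|\le\varepsilon_k\|w^k\|.\tag{2.2}$$

*If $\sigma_k<1$, then*

$$\|x^{k+1}-x^*\|^2\le(1+5\sigma_k)\|x^k-x^*\|^2-\frac{a_k}2\|w^k\|^2-2\gamma_kg_k.\tag{2.3}$$

**Proof.** We omit the index $k$ and put $r=\|x-x^*\|$. We have $w=\langle v,d\rangle_+v/\|v\|^2$, with $w=0$ if $v=0$. Hence $\langle w,d\rangle=\|w\|^2$, and monotonicity gives $g\ge0$. Therefore

$$\langle w,x-x^*\rangle=\|w\|^2+g,\tag{2.4}$$

which implies $\|w\|\le r$.

Let $\eta<1$. Then $\langle v,d\rangle\ge(1-\eta)\|d\|^2\ge0$, so $w$ is the orthogonal projection of $d$ onto $\mathbb Rv$. Thus $\|d-w\|\le\|d-v\|\le\eta\|d\|$, and Pythagoras' theorem gives $\|w\|^2\ge(1-\eta^2)\|d\|^2$. This proves (2.1) and the bound on $h$.

The point $x-\rho d=y+(1-\rho)d$ lies in $K$ if $\rho\ge1$. If $\rho<1$, its projection onto $K$ is $x-\rho d-(1-\rho)w$. Both cases give (2.2). If instead $\eta\ge1$ and $\varepsilon<\infty$, then $\rho=0$ and (2.2) is immediate.

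Finally, let $\sigma<1$. Since $a\le1$, we have $\varepsilon<1$ and $\sigma=\min\{\varepsilon,\varepsilon^2/a\}$. By (2.4),

$$\|x-\gamma w-x^*\|^2=r^2-a\|w\|^2-2\gamma g\le r^2.$$

Subtracting $h$ increases this squared norm by at most $2\varepsilon\|w\|r+\varepsilon^2\|w\|^2\le3\varepsilon\|w\|r$. Moreover,

$$3\varepsilon\|w\|r\le\min\Big\{3\varepsilon r^2,\ \frac a2\|w\|^2+\frac{9\varepsilon^2}{2a}r^2\Big\}\le\frac a2\|w\|^2+5\sigma r^2.$$

This proves (2.3). $\square$

We call a step *exact* if $e^k=0$. Exact steps are allowed for every $\eta_k$, and by (2.2) they have the form

$$x^{k+1}=T_kx^k,\qquad T_k:=I+\gamma_k(J_{\lambda_k}-I).\tag{2.5}$$

Each $T_k$ is nonexpansive by (P1).

**Proof of Theorem 2.1.** The usual proof rests on $d^k\to0$. Here we obtain this only along a subsequence, and then carry weak convergence backwards from that subsequence to the remaining indices. There are four steps.

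*Step 1. Boundedness and summability.* Choose $k_0$ such that $\sigma_k<1$ for $k\ge k_0$; all indices below are at least $k_0$. By (2.3) and (P5), $\lim\|x^k-x^*\|$ exists for every $x^*\in S$. Together with (2.1), they also give

$$\sum_k b_k\|d^k\|^2\le\sum_k a_k\|w^k\|^2<\infty,\qquad\sum_k\gamma_k\langle w^k,y^k-x^*\rangle<\infty.\tag{2.6}$$

In particular, $\{x^k\}$ is bounded and $Q:=\sup\|w^k\|<\infty$. By (2.2),

$$\|h^k\|\le\min\{Q\varepsilon_k,\ \varepsilon_k^2/a_k+a_k\|w^k\|^2\}\le(Q+1)\sigma_k+a_k\|w^k\|^2,$$

so $\sum\|h^k\|<\infty$. Also $\varepsilon_k^2\le\sigma_k\to0$.

*Step 2. Identification of the limit.* Conditions (ii) and (iii) imply $\sum b_k=\infty$. Let $W_m$ be the shortest window that begins at $m$ and satisfies $b(W_m)\ge1$. Then $b(W_m)\le2$, so

$$\gamma(W_m)\le3C.\tag{2.7}$$

Let $\nu(m)$ minimize $\|d^k\|$ over the indices $k\in W_m$ with $b_k>0$. Then

$$\|d^{\nu(m)}\|^2\le\sum_{k\ge m}b_k\|d^k\|^2\to0.$$

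Since $\eta_{\nu(m)}<1$ and $\inf\lambda_k>0$, we also have $v^{\nu(m)}/\lambda_{\nu(m)}\to0$. By (P2), all weak cluster points of $\{x^{\nu(m)}\}$ belong to $S$.

We now use Opial's argument [9]. If $p$ and $p'$ are two such cluster points, then $\|x^k-p\|^2-\|x^k-p'\|^2$ converges, and hence so does $\langle x^k,p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Consequently $x^{\nu(m)}\rightharpoonup\hat x$ for some $\hat x\in S$.

*Step 3. One step backwards.* Call $k$ *long* if $\gamma_k>3/2$, and *short* otherwise. We claim that

$$k_j\to\infty,\quad k_j\text{ long},\quad x^{k_j+1}\rightharpoonup\hat x\qquad\Longrightarrow\qquad x^{k_j}\rightharpoonup\hat x.\tag{2.8}$$

For long $k$ we have $\gamma_k=\beta_k\rho_k$, $\eta_k\le\varepsilon_k<1$ and $x^{k+1}=x^k-\gamma_kd^k$. Along long indices, therefore, $d^k$ and $y^k$ are bounded, $e^k\to0$, and $\|v^k-w^k\|\le2\eta_k\|d^k\|\to0$. Put

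$$\tilde y_j=y^{k_j}-\hat x,\qquad \tilde v_j=v^{k_j},\qquad \kappa_j=1/\lambda_{k_j}.$$

The last series in (2.6), with $x^*=\hat x$, then gives $\langle\tilde y_j,\tilde v_j\rangle\to0$.

To prove (2.8), it suffices to show that every weak cluster point $\bar d$ of $\{d^{k_j}\}$ is zero. Pass to a subsequence along which $d^{k_j}\rightharpoonup\bar d$, $\gamma_{k_j}\to\bar\gamma\ge3/2$ and $\kappa_j\to\kappa\in[0,\infty)$. Since $y^k=x^{k+1}+(\gamma_k-1)d^k$ for long $k$,

$$\tilde v_j\rightharpoonup\bar d,\qquad\tilde y_j\rightharpoonup\bar y:=(\bar\gamma-1)\bar d.$$

By monotonicity, $\langle\tilde y_i-\tilde y_j,\kappa_i\tilde v_i-\kappa_j\tilde v_j\rangle\ge0$. Letting $j\to\infty$ and dividing by $\kappa_i$, we get

$$\langle\bar y,\tilde v_i\rangle+\frac{\kappa}{\kappa_i}\langle\tilde y_i,\bar d\rangle\le\langle\tilde y_i,\tilde v_i\rangle.$$

The ratio $\kappa/\kappa_i$ is zero if $\kappa=0$ and tends to $1$ otherwise. In both cases, letting $i\to\infty$ gives $(\bar\gamma-1)\|\bar d\|^2=\langle\bar y,\bar d\rangle\le0$. Hence $\bar d=0$.

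*Step 4. Convergence of the whole sequence.* For short $k$ we have $\gamma_k\le2a_k$. By (2.2), (2.7) and the Cauchy–Schwarz inequality,

$$\sum_{k\in W_m,\ k\text{ short}}\|x^{k+1}-x^k\|\le\Big(6C\sum_{k\ge m}a_k\|w^k\|^2\Big)^{1/2}+\sum_{k\ge m}\|h^k\|\to0.\tag{2.9}$$

Also, by (2.7), $W_m$ contains at most $2C$ long indices.

Let $\{x^{m_j}\}$ be any subsequence. After a further extraction, the number $N$ of long indices in $[m_j,\nu(m_j))$ does not depend on $j$. Denote these indices by $k_j^1<\dots<k_j^N$.

If $N\ge1$, then Step 2 and (2.9) give $x^{k_j^N+1}\rightharpoonup\hat x$, and (2.8) gives $x^{k_j^N}\rightharpoonup\hat x$. Repeating this argument, we reach $x^{k_j^1}\rightharpoonup\hat x$, and one more use of (2.9) gives $x^{m_j}\rightharpoonup\hat x$. If $N=0$, the same conclusion follows directly from Step 2 and (2.9).

Thus every subsequence has a further subsequence converging weakly to $\hat x$, so $x^k\rightharpoonup\hat x$. $\square$

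**Corollary 2.3.** *If $\limsup\eta_k<1$ and $\limsup\beta_k\rho_k<2$, then (i)–(iii) are equivalent to*

$$\sum_k\beta_k\rho_k^2\eta_k^2<\infty,\qquad\sum_k\beta_k=\infty.$$

**Proof.** For large $k$, each of $\gamma_k,a_k,b_k$ lies between two fixed positive multiples of $\beta_k$. So (iii) holds, and (ii) means $\sum\beta_k=\infty$. Likewise, $\varepsilon_k$ is comparable to $\beta_k\rho_k\eta_k$, which is $O(a_k)$. Hence $\sigma_k$ is comparable to $\varepsilon_k^2/a_k$, and so to $\beta_k\rho_k^2\eta_k^2$. $\square$

**Remark 2.4.** By Corollary 2.3, Theorem 2.1 contains both Theorem 2.1 of [14] and Theorem 2.2 of [14], which treats $\rho_k=0$. It also applies to the following choices, which neither of those theorems covers:

* $\beta_k=1/(k+2)$, $\rho_k=1$ and $\eta_k=1/\log(k+3)$;
* $\beta_k=1$, $\rho_k=1/(k+1)$ and $\eta_k=0.99$.

Beyond the corollary, take $\beta_k=1$ and $\sum\eta_k<\infty$. Then Theorem 2.1 allows $\rho_k$ to approach $2$ arbitrarily fast, provided that $\rho_k=1$ at, say, every thousandth index.

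**Remark 2.5.** If $\dim\mathcal H<\infty$, then (i) and $\sum b_k=\infty$ suffice. Indeed, Steps 1 and 2, without (2.7), give $x^{\nu(m)}\to\hat x$ in norm, and $\|x^k-\hat x\|$ converges.

## 3. Divergence and necessity

In this section we show that none of the hypotheses of Theorem 2.1 can be weakened.

**Theorem 3.1.** *Let $\dim\mathcal H=\infty$, and suppose that one of (i)–(iii) fails. Then there are a maximal monotone $M$ on $\mathcal H$ with $S\ne\emptyset$ and a sequence generated by Algorithm 2.1, with all $\lambda_k\ge1$, that does not converge weakly to a solution of (1.1).*

**Proof.** It suffices to give an example $M_0$ on any separable Hilbert space $\mathcal H_0$. We can then embed $\mathcal H_0$ in $\mathcal H$ and put $M(x+x')=M_0(x)+x'$ for $x\in\mathcal H_0$ and $x'\perp\mathcal H_0$. This changes neither the iterates nor the solution set.

We need two tools. The first is a direct sum of plane rotations. Regard $\ell^2(\mathbb C)$ as a real Hilbert space with coordinate vectors $f_0,f_1,\dots$. Given $\omega_j\in(0,1]$, put $(Dx)_j=\mathrm i\omega_jx_j$. The operator $D$ is bounded and skew, hence maximal monotone, and its only zero is $0$. With $\phi(t)=t^2/(1+t^2)$, an exact step for $D$ satisfies

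$$|d_j^k|^2=\phi(\lambda_k\omega_j)|x_j^k|^2,\qquad|x_j^{k+1}|^2=\big(1-a_k\phi(\lambda_k\omega_j)\big)|x_j^k|^2.\tag{3.1}$$

The second tool is the following observation.

**(W)** *Let $c_k\ge0$, and suppose that $\gamma(W)/(1+c(W))$ is unbounded over all windows. Then for all $N,\delta>0$ and all $m$, some window $W\subset[m,\infty)$ satisfies $\gamma(W)\ge N$ and $c(W)\le\delta$.*

Suppose this fails for some $N,\delta,m$. Cut an arbitrary window $W\subset[m,\infty)$ into consecutive pieces with $\gamma$-sum in $[N,N+2)$ and a remainder with $\gamma$-sum less than $N$. Each full piece has $c$-sum greater than $\delta$, so $\gamma(W)\le(N+2)(1+c(W)/\delta)$. For a general window, the indices below $m$ add at most $2m$. This contradicts unboundedness and proves (W).

We distinguish four cases. The last two depend on whether

$$\sup_W\frac{\gamma(W)}{1+a(W)}<\infty.\tag{3.2}$$

***Case 1. Condition (ii) fails.*** Take $M=D$ with all $\omega_j=1$. Start at $f_0$ and use exact steps with $\lambda_k=1$. Since $\sum a_k<\infty$, the product $|x_0^k|^2=\prod_{i<k}(1-a_i/2)$ has a positive limit. So $\{x^k\}$ does not converge weakly to $0$.

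***Case 2. Condition (i) fails.*** Errors that are allowed for smaller tolerances are also allowed for the given ones. If $\rho_k=0$, replace $\eta_k$ by $0$. If $\varepsilon_k>1$, lower $\eta_k$ until $\varepsilon_k=1$. Neither change affects $\sigma_k$, so we may assume that $\eta_k<1$ and $\varepsilon_k\le1$ for all $k$.

Partition the indices into consecutive windows $I_0,I_1,\dots$ with $\sigma(I_j)\ge4^j$. For $k\in I_j$ put

$$s_k=\frac{\min\{1,\varepsilon_k/a_k\}}{2\sqrt{\sigma(I_j)}}\le\frac12.$$

Since $\varepsilon_k\min\{1,\varepsilon_k/a_k\}=\sigma_k$ and $a_k\min\{1,\varepsilon_k/a_k\}^2\le\sigma_k$, we have

$$\sum_{k\in I_j}a_ks_k^2\le\frac14,\qquad\sum_{k\in I_j}\varepsilon_ks_k\ge2^{j-1}.\tag{3.3}$$

Inductively, choose $\omega_j>0$ and then $\lambda_k$ for $k\in I_j$ so that

$$\omega_j^2\Big(|I_j|+\sum_{k<\min I_j}\lambda_k^2\Big)\le\frac14,\qquad\lambda_k=\max\{1,s_k/\omega_j\}.$$

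Then $\sum_{k\le\max I_j}a_k\lambda_k^2\omega_j^2\le1/2$.

Let $\{\tilde x^k\}$ be the exact sequence for $D$ starting at $(2^{-j})_{j\ge0}$, and put $\tilde d^k=\tilde x^k-J_{\lambda_k}\tilde x^k$. For $k\in I_j$, (3.1) gives $|\tilde x_j^k|^2\ge4^{-j}/2$. Also $\phi(\lambda_k\omega_j)\ge\phi(s_k)\ge s_k^2/2$. Hence $\|\tilde d^k\|\ge2^{-j-1}s_k$, and (3.3) yields

$$\sum_k\varepsilon_k\|\tilde d^k\|=\infty.$$

Now define $M(x,\xi)=(Dx,0)$ on $\ell^2(\mathbb C)\times\mathbb R$. At the point $x^k=(\tilde x^k,\xi_k)$, take

$$e^k=(0,\tau_k\|\tilde d^k\|),\qquad\tau_k=\eta_k/\sqrt{1-\eta_k^2}.$$

Then $d^k=(\tilde d^k,-\tau_k\|\tilde d^k\|)$, so $\|e^k\|=\eta_k\|d^k\|$ and $w^k=v^k=(\tilde d^k,0)$. By (2.2),

$$x^{k+1}=(\tilde x^{k+1},\ \xi_k+\varepsilon_k\|\tilde d^k\|).$$

Thus $\{x^k\}$ is unbounded.

***Case 3. Condition (3.2) fails.*** We construct an exact sequence with no weak limit. It follows a weakly null curve, and is repeatedly sent back to the beginning of the curve by two steps with $\gamma_k$ close to $2$. The device of prescribing a nonexpansive map along a weakly null orbit and extending it by (P4) goes back to Genel and Lindenstrauss [6]; see [2] for a recent related example.

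*Step 1. The operator.* For $t\ge1$, let $z(t)\in L^2(0,\infty)$ be the function $u\mapsto\sqrt{2t}\,e^{-tu}$. Direct integration gives

$$\langle z(s),z(t)\rangle=\frac{2\sqrt{st}}{s+t}=\sqrt{1-\Big(\frac{s-t}{s+t}\Big)^2},\qquad\|z''(t)\|=\frac3{4t^2}.\tag{3.4}$$

The $z(t)$ are unit vectors. As $t\to\infty$ they tend to zero in $L^2(c,\infty)$ for each $c>0$, so $z(t)\rightharpoonup0$. Define

$$R0=0,\qquad Rz(t)=z(t+1),\qquad R(-z(t))=z(1)\qquad(t\ge1).$$

This map preserves norms and is constant on the points $-z(t)$. By (3.4),

$$\|z(s+1)-z(t+1)\|\le\|z(s)-z(t)\|,\qquad\|z(s+1)-z(1)\|\le\sqrt2\le\|z(s)+z(t)\|.$$

So $R$ is nonexpansive. By (P4) and (P1), it extends to $2J_1-I$ for a maximal monotone $M$ with $0\in S$.

For $x^*\in S$ we have $\|z(t+1)-x^*\|\le\|z(t)-x^*\|$. Hence $\langle z(t),x^*\rangle\le\langle z(t+n),x^*\rangle$ for all $n$, and the right side tends to $0$. It follows that $P_Sz(t)=0$. By (P3),

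$$J_\lambda z(t)\to0\quad\text{as }\lambda\to\infty,\quad\text{for each }t\ge1.\tag{3.5}$$

*Step 2. A reference sequence.* Put $\delta_j=2^{-j-5}$ for $j\ge0$. By (W), there are disjoint windows $W_1,W_2,\dots$, in increasing order, with

$$a(W_j)\le\delta_j,\qquad\gamma(W_j)\ge5+2/\delta_j.$$

If $\gamma_k\le1$, then $\gamma_k\le a_k$, so such indices contribute at most $1$ to $\gamma(W_j)$. Hence $W_j$ contains at least two indices with $\gamma_k>1$. Let $p_j<q_j$ be the first two. Then

$$\sum_{k\in W_j,\ k>q_j}\gamma_k\ge2/\delta_j.\tag{3.6}$$

Put $q_0=-1$, $t_0=1/\delta_0$, and $t_{q_j+1}=1$ for $j\ge1$. For $q_j<k<p_{j+1}$, put $t_{k+1}=t_k+\gamma_k/2$. Define

$$u^k=z(t_k)\quad(q_j<k\le p_{j+1},\ j\ge0),\qquad u^k=-u^{p_j}\quad(p_j<k\le q_j,\ j\ge1).$$

By (3.5), we can choose $\lambda_{p_j}\ge1$ with $\|J_{\lambda_{p_j}}u^{p_j}\|\le\delta_j$. For all other $k$ take $\lambda_k=1$, so that $T_k=(1-\gamma_k/2)I+(\gamma_k/2)R$.

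*Step 3. The iterates stay close to the reference sequence.* We estimate $\Delta_k=\|T_ku^k-u^{k+1}\|$.

* If $k=p_j$, then $\Delta_k=\|(2-\gamma_k)u^k+\gamma_kJ_{\lambda_k}u^k\|\le a_k+2\delta_j$.
* If $p_j<k<q_j$, then $\Delta_k=\frac{\gamma_k}2\|Ru^k-u^k\|\le\gamma_k\le a_k$.
* If $k=q_j$, then $\Delta_k=(1-\gamma_k/2)\|u^k-z(1)\|\le2-\gamma_k\le a_k$.
* If $q_j<k<p_{j+1}$, put $\theta=\gamma_k/2$. The error bound for linear interpolation and (3.4) give

$$\Delta_k=\|(1-\theta)z(t_k)+\theta z(t_k+1)-z(t_k+\theta)\|\le\frac{a_k}{8t_k^2}\le\min\Big\{a_k,\ \frac1{t_k}-\frac1{t_{k+1}}\Big\}.$$

The last inequality uses $a_k\le4(t_{k+1}-t_k)$ and $t_{k+1}\le2t_k$.

Telescoping gives $\sum_{k<p_1}\Delta_k\le\delta_0$. For $p_j\le k<p_{j+1}$, we use the bounds in terms of $a_k$ inside $W_j$ and the telescoping bound after $W_j$. By (3.6), $t_{\max W_j+1}\ge1/\delta_j$, so

$$\sum_{p_j\le k<p_{j+1}}\Delta_k\le a(W_j)+2\delta_j+\delta_j\le4\delta_j.$$

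Hence $\sum_k\Delta_k\le5/32<1/4$.

Let $x^0=u^0$ and $x^{k+1}=T_kx^k$. Since each $T_k$ is nonexpansive, $\|x^k-u^k\|\le1/4$ for all $k$. Now $u^{q_j+1}=z(1)$ for $j\ge1$, whereas $u^{p_j}\rightharpoonup0$ because $t_{p_j}\to\infty$. Therefore

$$\liminf_k\langle x^k,z(1)\rangle\le\frac14<\frac34\le\limsup_k\langle x^k,z(1)\rangle,$$

and $\{x^k\}$ has no weak limit.

***Case 4. Conditions (i) and (3.2) hold, but (iii) fails.*** Here we take $M=D$ and use the errors to move the iterate from one coordinate to another.

*Step 1. Choice of windows.* Let $U=\{k:\eta_k^2\ge3/4,\ \rho_k\le1/2\}$, and put

$$\mu_k=\beta_k\rho_k+\beta_k(1-\eta_k^2)_+\quad(k\in U),\qquad\mu_k=a_k\quad(k\notin U).$$

We check that $\mu_k\le6(b_k+\sigma_k)$.

* If $\eta_k^2<3/4$, then $a_k\le4b_k$.
* If $\eta_k^2\ge3/4$ and $\rho_k>1/2$, then $\varepsilon_k\ge\sqrt3\beta_k\rho_k\ge\sqrt3a_k/4$. Hence $\sigma_k\ge3a_k/16$.
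* If $k\in U$, then $\beta_k\le a_k\le2\beta_k$, so $\beta_k(1-\eta_k^2)_+\le b_k$. Moreover, $\beta_k\rho_k\le2(\sigma_k+b_k)$. This is clear if $\rho_k=0$ or $\sigma_k=1$. Otherwise $\eta_k<1$, and it follows from $\beta_k\rho_k\le2\varepsilon_k\sqrt{1-\eta_k^2}\le2\min\{\varepsilon_k,\ \varepsilon_k^2/a_k+b_k\}$.

We also have $2\beta(W\cap U)\ge a(W)-\mu(W)$ for every window $W$.

By (W) and (i), there are arbitrarily late windows on which $\gamma(W)$ is as large, and $b(W)+\sigma(W)$ as small, as we wish. By (3.2), $a(W)$ is then large too. With $\delta_j=2^{-j}/100$ for $j\ge0$, we can therefore choose disjoint windows $W_1,W_2,\dots$, in increasing order, such that

$$\mu(W_j)\le\delta_j,\qquad\beta(W_j\cap U)\ge2(10/\delta_j)^3+1.\tag{3.7}$$

*Step 2. Transfer to a prescribed coordinate.* We prove the following claim, for any choice of the frequencies of $D$.

*Let $W=[m,n]$ satisfy $\mu(W)\le\delta\le1/10$ and $N:=\beta(W\cap U)\ge(10/\delta)^3$. Let $x^m\ne0$ be finitely supported, and let $j\ge0$. Then the algorithm can be continued, with $\lambda_k\ge1$, up to some $m'\in W$ such that $x^{m'}$ is finitely supported and $|x_j^{m'}|\ge(1-5\delta)\|x^m\|$.*

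By homogeneity, assume $\|x^m\|=1$. Put

$$r_k=\|x^k\|,\qquad X_k=|x_j^k|,\qquad Y_k=\|x^k-x_j^kf_j\|.$$

We stop as soon as $Y_k\le\delta$. Until then, we construct steps satisfying

$$|r_{k+1}-r_k|\le L_kr_k,\qquad X_{k+1}\ge X_k+B_kY_k-L_kr_k,\tag{3.8}$$

with $B_k$ and $L_k$ as defined below.

For $k\notin U$, take an exact step with $\lambda_k=1$. By (3.1), it multiplies the modulus of each coordinate by a number in $[1-a_k,1]$. So (3.8) holds with $B_k=0$ and $L_k=\mu_k$.

For $k\in U$, put $c_k=\big((1-\eta_k^2)_++N^{-4/3}\big)^{1/2}$, so that $c_k^2\le1/2$. Write $x_j^k=X_k\zeta$ with $|\zeta|=1$, and put

$$x'=\frac{X_k}{Y_k}(x^k-x_j^kf_j)-Y_k\zeta f_j,\qquad v=c_k^2x^k+c_k\sqrt{1-c_k^2}\,x'.$$

Then $x'\perp x^k$ and $\|x'\|=r_k$. Consequently,

$$\langle v,x^k\rangle=\|v\|^2,\qquad\|v-x^k\|=\sqrt{1-c_k^2}\,r_k<\eta_kr_k.$$

Since $v$ is finitely supported, we may take $y^k=\lambda_k^{-1}D^{-1}v$, $d^k=x^k-y^k$ and $e^k=v-d^k$. Then $y^k=J_{\lambda_k}(x^k+e^k)$. As $\lambda_k\to\infty$ we have $d^k\to x^k$. So we can fix $\lambda_k\ge1$ for which (1.4) holds and $\|d^k\|\le2r_k$.

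Because $D$ is skew, $\langle v,y^k\rangle=0$, and hence $\langle v,d^k\rangle=\|v\|^2$. The projection formula now gives

$$x^{k+1}=x^k-\beta_k(1-\rho_k)v-\beta_k\rho_kd^k.$$

Put $B_k=\beta_k(1-\rho_k)c_k\sqrt{1-c_k^2}$, and note that $B_k\ge\beta_kN^{-2/3}/3$. Then

$$\|x^{k+1}-(x^k-B_kx')\|\le(\beta_kc_k^2+2\beta_k\rho_k)r_k.$$

The vector $x^k-B_kx'$ has norm between $r_k$ and $(1+\beta_kc_k^2)r_k$, and its $j$th coordinate has modulus $X_k+B_kY_k$. So (3.8) holds with

$$L_k=2\beta_kc_k^2+2\beta_k\rho_k=2\mu_k+2\beta_kN^{-4/3}.$$

Both kinds of step preserve finite support. Summing over $W$, we obtain

$$L(W)\le2\delta+2N^{-1/3}\le4\delta,\qquad B(W)\ge\frac{N^{1/3}}3\ge\frac{10}{3\delta}.$$

In particular, $1-4\delta\le r_k\le e^{4\delta}<2$ throughout the construction. If $Y_k>\delta$ for all $k\in W$, then (3.8) gives $X_{n+1}\ge10/3-8\delta>2$, which contradicts $X_{n+1}\le r_{n+1}$. So we stop at some $m'\in W$, where $X_{m'}\ge r_{m'}-Y_{m'}\ge1-5\delta$. This proves the claim.

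*Step 3. The divergent sequence.* Take $\omega_j^2=\delta_j/(1+\min W_{j+1})$ for $j\ge0$. Start at $x^0=f_0$, and use exact steps with $\lambda_k=1$ until $W_1$ is reached.

By (3.7), each $W_j$ splits into two windows that satisfy the hypotheses of the claim with $\delta=\delta_j$. For $j=1,2,\dots$, proceed as follows.

1. Apply the claim to the first of these windows with target coordinate $0$. Let $m_j$ be the stopping index.
2. Apply the claim to $[m_j,\max W_j]$ with target coordinate $j$.
3. Use exact steps with $\lambda_k=1$ until $W_{j+1}$ is reached.

By (3.1) and the choice of $\omega_j$, the third stage multiplies $|x_j^k|$ by at least $1-\delta_j$. The same holds for the initial exact steps, with $j=0$. Therefore

$$|x_0^{m_j}|\ge\prod_{i\ge0}(1-5\delta_i)^2(1-\delta_i)\ge1-11\sum_{i\ge0}\delta_i>\frac34\qquad(j\ge1).$$

So $\{x^k\}$ does not converge weakly to the only solution $0$. The four cases exhaust all possibilities. $\square$

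We conclude with the consequence for the iteration of Eckstein and Bertsekas.

**Corollary 3.2.** *Let $\gamma_k\in(0,2)$. Suppose that $\sum\gamma_k=\infty$ and that, for some $C$,*

$$\sum_{k=m}^n\gamma_k\le C\Big(1+\sum_{k=m}^n\gamma_k(2-\gamma_k)\Big)\qquad\text{for all }m\le n.\tag{3.9}$$

*Then every sequence (1.2) with $\inf\lambda_k>0$ converges weakly to a solution of (1.1). If $\dim\mathcal H=\infty$, both hypotheses are necessary for this conclusion to hold for all $M$ with $S\ne\emptyset$, even when $e^k=0$ and $\lambda_k\ge1$. In particular, (1.3) is then not sufficient.*

**Proof.** Take $\beta_k=\min\{1,\gamma_k\}$, $\rho_k=\max\{1,\gamma_k\}$ and $\eta_k=0$. By (2.5), Theorems 2.1 and 3.1 give sufficiency and necessity when $e^k=0$.

Summable errors are handled by the perturbation argument of Brézis and Lions [3]. The hypotheses are preserved when initial indices are deleted, so the exact iteration started from $x^m$ at time $m$ converges weakly to some $\hat x_m\in S$. By nonexpansiveness, it stays within $E_m=\sum_{k\ge m}\|e^k\|$ of $\{x^k\}_{k\ge m}$. Hence $\{x^k\}$ is bounded, and all its weak cluster points lie within $E_m$ of $\hat x_m$. Since $E_m\to0$ and $S$ is closed, there is only one weak cluster point, and it belongs to $S$.

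Finally, $\gamma_k=2-1/(k+1)$ satisfies (1.3). It violates (3.9), because $\gamma([m,2m])\ge m+1$ while $a([m,2m])\le2$. $\square$
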